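# Arm-Acquiring Bandits with Multiple Plays or Switching Costs Need Not Have a Computable Optimal Strategy

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The theorem of Gittins and Jones (1974) reduces a discounted bandit problem to a ranking: give each arm an index, and always play an arm whose index is largest. Whittle (1981) showed that a ranking still suffices when new arms keep arriving. The problem then has infinitely many positions, but if the arms have finitely many states, a finite priority list solves it.

Sundaram (2003) asks how far the index theorem extends in three directions of economic interest: infinitely many arms, several plays per period, and costs of switching. He finds that it essentially survives the first. He shows by example that playing the two arms of highest index can be suboptimal, and he gives a new proof of the theorem of Banks and Sundaram (1994) that no index is optimal under switching costs. These negative results exclude one form of solution, and leave open whether a more elaborate rule could replace it. Partial characterizations are known for switching costs (Asawa and Teneketzis, 1996), as are sufficient conditions for the index rule with multiple plays (Pandelis and Teneketzis, 1999).

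This paper combines the first of Sundaram's generalizations with each of the other two. The purpose of having infinitely many arms is that untried alternatives should never run out, and such alternatives can come as a stock or as a flow. With an infinite stock of *a priori* identical arms, Bergemann and Välimäki (2001) show that the index characterization withstands both multiple plays and switching costs. We show that with a flow, as in Whittle's model, it cannot in general be replaced by any algorithm.

Our arms are independent, have finitely many states and rational data, and are frozen when not in use. At most one arrives per period, independently across periods. Fix any rational discount factor and arrival probability in $(0,1)$. Suppose that there are at least two plays per period, or that every switch costs the same rational amount $c>0$. Then there is a single problem for which no computable strategy is optimal from every initial position (Corollary 3.3). In fact, any two disjoint recursively enumerable sets can be the sets of initial stock sizes at which one or the other of two actions is uniquely optimal (Theorem 3.2). The case of one play and no switching cost is therefore the only one in which computable optimal strategies always exist. The construction also gives a discrete-time two-server queue, with discounted linear holding costs, that has no computable optimal scheduling policy (Theorem 3.4).

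These results concern exact optimality, as the index theorem does. Computable $\epsilon$-optimal strategies always exist. Our arms are general Markov arms rather than beliefs about i.i.d. rewards, and the initial positions contain arms of kinds that never arrive later.

The closest earlier work we know of is in queueing. Papadimitriou and Tsitsiklis (1999) prove that restless bandits are PSPACE-hard and that controlling closed queueing networks is EXP-complete. Moseley, Pruhs, Uetz and Zhou (2026) prove hardness results for stochastic scheduling on parallel machines. These problems are finite, hence decidable. Gamarnik (2002) and Gamarnik and Katz (2009) prove that the stability of a *given* policy is undecidable. Undecidability of optimal control is known under partial observation (Madani, Hanks and Condon, 2003) and under recursion (Etessami and Yannakakis, 2015). In our problems everything is observed, and the arms interact only by competing for plays.

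The proof rests on the negative solution of Hilbert's tenth problem. Suppose each waiting arm, when played, leaves a less valuable arm behind with probability one half. The chance that a specified small collection is left behind is a polynomial in the numbers waiting, times a common exponential factor. A second play or a switching cost creates a timing decision that is sensitive to this collection. This lets us make the advantage of an earlier decision proportional to any polynomial we like. Arrivals then search the lattice for zeros of a Diophantine equation, and the first decision depends on whether there are any.

Section 2 describes the framework and Section 3 states the results. Section 4 assembles the parts common to both constructions. Section 5 treats multiple plays, and Section 6 treats switching costs. The lemmata of Section 4 are proved in the Appendix.

## 2 Bandit Problems with Arriving Arms

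### 2.1 The Framework

A *problem* consists of:

1. A finite set $X$ of *states*, a reward function $r:X\to\mathbb Q$, and a transition matrix on $X$ with rational entries.
2. A rational *arrival probability* $\alpha\in(0,1)$, and a rational distribution on $X$ for the state of a new arm.
3. A number of plays $k\ge1$, a rational switching cost $c\ge0$, and a rational discount factor $\delta\in(0,1)$.

In each period the decision-maker plays $k$ distinct arms and collects their rewards. She pays $c$ for each of them that is not an *incumbent*, that is, an arm played in the preceding period. The played arms make independent transitions and the others stay as they are. Then, with probability $\alpha$ and independently of everything else, one new arm arrives. She observes all states and maximizes expected discounted reward net of costs.

A *position* lists the number of arms in each state and, if $c>0$, the states of the $k$ incumbents. The total number of arms is finite and at least $k$. Each position admits finitely many actions.

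The *loss* of an action is the value of the position minus the value of taking that action and continuing optimally. An action is *optimal* if its loss is zero. We use two standard facts from discounted dynamic programming. Stationary optimal strategies exist, and any strategy falls short of the value by the expected discounted sum of its losses.

### 2.2 Computable Strategies

A strategy is *optimal* if it attains the value from every initial position. It is *computable* if an algorithm, given a finite history, returns the next action. For a randomized strategy, we ask that the algorithm return the action probabilities to any requested accuracy.

Truncating the horizon computes every loss to any desired accuracy. One can therefore always find an action with loss at most $(1-\delta)\epsilon$, and this gives a computable $\epsilon$-optimal strategy. It also follows that the set of positions at which a given action is *not* optimal is recursively enumerable, meaning that an algorithm can list it.

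## 3 Optimal Strategies and Computability

Without arrivals, each initial position defines a finite dynamic program, which can be solved exactly. With arrivals, the benchmark is the following result; see also Varaiya, Walrand and Buyukkoc (1985).

**Theorem 3.1 (Whittle (1981))** *If $k=1$ and $c=0$, there is a linear order on $X$ such that it is optimal always to play an arm whose state is highest in that order.*

Our main result covers all other values of $(k,c)$. We write $\mathbb N=\{0,1,2,\dots\}$.

**Theorem 3.2** *Fix rational $\delta,\alpha\in(0,1)$, an integer $k\ge1$ and a rational $c\ge0$, with $(k,c)\ne(1,0)$. Let $E_A,E_B\subseteq\mathbb N$ be disjoint and recursively enumerable. Then there are a problem with these parameters, a position $s_0$, a state $a_0$, and two actions $A$ and $B$ with the following property. If $s_m$ is obtained from $s_0$ by adding $m$ arms in state $a_0$, the set of optimal actions at $s_m$ is*

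$$\{A\}\ \text{ if } m\in E_A,\qquad \{B\}\ \text{ if } m\in E_B,\qquad \{A,B\}\ \text{ otherwise.}$$

**Remark** By subsection 2.2, no other pairs of sets can arise in this way. Difficulty also occurs without ties between $A$ and $B$. If $E_A$ is any decidable set and $E_B$ is its complement, the optimal action at $s_m$ is unique, and finding it decides whether $m\in E_A$.

**Corollary 3.3** *Fix rational $\delta,\alpha\in(0,1)$, $k\ge1$ and rational $c\ge0$. Every problem with these parameters has a computable optimal strategy if, and only if, $(k,c)=(1,0)$. In every other case there is one problem in which no optimal strategy, pure or randomized, is computable, and no algorithm decides whether a given action is optimal at a given position.*

**Proof** The strategy of Theorem 3.1 is computable. In the other cases, take $E_A$ and $E_B$ to be disjoint recursively enumerable sets such that no decidable set contains $E_A$ and misses $E_B$ (see Rogers, 1967). An optimal strategy begins with $A$ at $s_m$ with probability one if $m\in E_A$, and with probability zero if $m\in E_B$. Computing this probability to within $1/4$ would give a decidable separating set. Moreover, $B$ is optimal at $s_m$ exactly when $m\notin E_A$, and $E_A$ is undecidable. $\square$

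For the last result, consider a discrete-time queue with two identical preemptive servers and finitely many job classes. One job arrives with probability $\alpha$ in each period, and its class is drawn independently from a fixed distribution. A job that is served for a period changes class or departs according to a Markov chain. Every job has finite expected total service time, and incurs a positive holding cost per period that depends on its class.

**Theorem 3.4** *For all rational $\delta,\alpha\in(0,1)$, there is such a queue with rational data for which no computable policy minimizes expected discounted holding cost from every initial position.*

## 4 The Common Construction

### 4.1 Layered Rewards

We build the reward function in layers of decreasing importance. A *layer* is a bounded function of the position and the action. It is *sharp* in a decision problem if, when it is used as the reward, the positive losses are bounded away from zero.

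Let $D_0$ be the decision problem on the positions reachable from $s_0,s_1,\dots$. Given layers $g_1,\dots,g_J$, obtain $D_j$ from $D_{j-1}$ by *retaining* only the $g_j$-optimal actions, and the positions reachable from the $s_m$ through them.

**Lemma 4.1** *Suppose $g_j$ is sharp in $D_{j-1}$ for each $j$, and let $v$ be any layer. Choose sufficiently large integers $M_J,\dots,M_1$, in that order. Then, at every position of $D_J$, the optimal actions for $\sum_jM_jg_j+v$ in $D_0$ are exactly the optimal actions for $v$ in $D_J$.*

This lets us raise the number of plays by one. Add an incumbent arm in a new absorbing state, and a first layer that pays $1$ for playing it. The retained problem is the original one. It therefore suffices to prove Theorem 3.2 for $(k,c)=(2,0)$, and for $k=1$ with $c>0$.

### 4.2 The Polynomial

The theorem of Davis, Putnam, Robinson and Matiyasevich (see Matiyasevich, 1993) states that every recursively enumerable subset of $\mathbb N$ is the set of $m$ for which some fixed integer polynomial $Q(m,\cdot)$ has a zero in natural numbers. Take such polynomials $Q_A$ and $Q_B$ for $E_A$ and $E_B$, both in the variables $(n_0,n_3,\dots,n_d)$, with $n_0$ standing for $m$. For $n=(n_0,\dots,n_d)\in\mathbb N^{d+1}$ and *signs* $\xi,\eta\in\{-1,1\}$, put

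$$R_A=n_1^2+(n_2-1)^2+Q_A^2,\qquad R_B=(n_1-1)^2+n_2^2+Q_B^2,$$

$$f(n,\xi,\eta)=(n_1-n_2)\big[\,2(n_1+n_2)R_AR_B-\xi n_2+\eta n_1\big].$$

Call $n$ an *$A$-witness* if $R_A(n)=0$, and a *$B$-witness* if $R_B(n)=0$. There is an $A$-witness with $n_0=m$ exactly when $m\in E_A$, and likewise for $B$. Since $R_AR_B\ge1$ at all other points,

$$f=\xi\ \text{ at $A$-witnesses},\qquad f=\eta\ \text{ at $B$-witnesses},\qquad \operatorname{sign}f=\operatorname{sign}(n_1-n_2)\ \text{ elsewhere.}\tag{4.1}$$

Let $K$ bound the degree of $f$ in $n$. Write $|z|$ for the sum of the coordinates of $z$, and let $Z=\{z\in\mathbb N^{d+1}:|z|\le K\}$.

### 4.3 The Ordinary Arms

Both constructions use the following states.

- There is an absorbing *spent* state.
- For $i=0,\dots,d$, an arm in state $a_i$ moves, when played, to $b_i$ or to the spent state, with equal probabilities.
- An arm in state $b_i$ is spent after one play.
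- For finitely many rational $u$ there is a *prize state* $[u]$, which is also spent after one play.

New arms are uniformly distributed on $a_1,\dots,a_d$. We write $n$ for the vector of numbers of $a$-arms and $z$ for the vector of numbers of $b$-arms. We call $z$ the *stock*.

The last layer $v$ pays $u$ for playing $[u]$, pays $w_i+\dots+w_d$ for playing $b_i$, and pays nothing else. The *weights* $w_0,\dots,w_d$ are positive rationals to be chosen.

To *clear* the $a$-arms is to play one of them in each period, including new arrivals, until a period begins with none. For rational $\gamma\in(0,1)$ and $y=(y_0,\dots,y_d)$, define

$$H(y)=\frac{\gamma(1-\alpha)}{2-\gamma\alpha(1+\bar y)},\qquad G_i(y)=(1+y_i)H(y),\qquad\lambda=H(0)>0,$$

where a bar denotes the average over $i=1,\dots,d$. Then

$$2H=\gamma(1-\alpha+\alpha\bar G).\tag{4.2}$$

**Lemma 4.2** *Suppose the $a$-arms are cleared, in any order, starting from $n$. If this takes $T$ periods and produces the $b$-arms $z$, then $E[\gamma^T\prod_iy_i^{z_i}]=\prod_iG_i(y)^{n_i}$ for $y\in[0,1]^{d+1}$.*

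Next we describe the cost of keeping the stock waiting. In a *residual problem*, an exogenous random process adds arms to the stock and declares some periods *open*. In an open period, one arm of the stock may be played for its $v$-reward. Period $0$ is open, and for each $j$ there is positive probability that the first $j$ periods are open and bring no additions. Let $W(z)$ be the fall in value caused by forgoing period $0$ when the stock is $z$.

**Lemma 4.3** *(a) In a residual problem,*

$$W(z)=\sum_{\ell=0}^dw_\ell\,W_\ell(z_0+\dots+z_\ell),\tag{4.3}$$

*where the functions $W_\ell:\mathbb N\to[0,1]$ are strictly increasing, vanish at $0$, and do not depend on the weights.*

*(b) Given any strictly increasing functions $W_\ell:\mathbb N\to[0,1]$, the weights can be chosen so that (4.3) is one-to-one on $Z$ and its maximum on $Z$ is less than its infimum off $Z$.*

We call a function with the properties in (b) a *ranking*. Given a ranking and $\zeta\in Z$, we say that $z$ lies *above* $\zeta$ if the ranking is larger at $z$ than at $\zeta$. Every $z\notin Z$ lies above $\zeta$, and a stock above $\zeta$ stays above it when arms are added. The ranking omits an open interval between its value at $\zeta$ and its values above $\zeta$. We call this interval the *gap* of $\zeta$.

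### 4.4 The Lotteries

Each construction has two special arms, $A$ and $B$. At its first play, $A$ draws a sign $\xi$ with equal probabilities and records it in its state. It eventually moves to a prize state drawn from a lottery $\pi_A^\xi$. Arm $B$ behaves in the same way, with sign $\eta$ and lottery $\pi_B^\eta$. The layers before $v$ will treat the two arms alike, and will ignore signs and prize values.

Call a function $\Phi(u,z)$ *triangular* for a ranking if the following holds. For each $\zeta\in Z$ there is a finitely supported $\sigma_\zeta:\mathbb Q\to\mathbb Q$ with sum zero such that

$$z\mapsto\sum_u\sigma_\zeta(u)\Phi(u,z)$$

is rational-valued, is nonzero at $\zeta$, and vanishes above $\zeta$.

**Lemma 4.4** *Let $\Phi$ be triangular. Let $\Psi(y)$ be a power series with rational coefficients and $\Psi(0)\neq0$, and let $\omega_n(z)$ be the coefficient of $\prod_iy_i^{z_i}$ in $\Psi\prod_iG_i^{n_i}$. Then there are $\varepsilon>0$ and rational lotteries, on the union of the supports of the $\sigma_\zeta$, such that for all $n,\xi,\eta$,*

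$$\sum_z\omega_n(z)\sum_u\big(\pi_A^\xi(u)-\pi_B^\eta(u)\big)\Phi(u,z)=\varepsilon\lambda^{|n|}f(n,\xi,\eta).\tag{4.4}$$

In each of the next two sections, we make the left side of (4.4) the advantage of one action over another.

## 5 Multiple Plays

In this section $k=2$ and $c=0$.

### 5.1 The Arms and the Upper Layers

The position $s_m$ consists of $m$ arms in state $a_0$, two spent arms, and four others.

- Arms $A$ and $B$ are initially *active*. At each play, including the first, an active arm stays active with probability $1/2$, and otherwise draws its prize state.
- Arm $F$ becomes spent with probability $1/2$ at each play, and is otherwise unchanged.
- Arm $P$ becomes spent with probability $\rho$ at each play, and is otherwise unchanged. Here $\rho$ is a small positive rational.

The first layers count the plays made in the following classes, one layer for each class and in this order: the unspent $F$; the active arms; $a_0$; $\dots$; $a_d$.

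**Claim 5.1** *These layers are sharp. They retain exactly the actions that give priority to the classes in the stated order.*

**Proof** We argue by induction on the class. For every class, attach to its $j$-th play an independent coin that decides whether the played arm leaves the class. This is legitimate because all arms of a class leave with the same probability. Fix the coins and the arrivals. By induction, the number $k_t$ of plays left over by the earlier classes in period $t$ is the same for all retained strategies.

Let $I_t$ be the number of arms that have entered the present class by period $t$. This is also the same for all strategies. Let $C_t$ be the number of plays of the class before period $t$, and let $\Lambda(j)$ be the number of departures in its first $j$ plays. Then

$$C_{t+1}\le C_t+\min\{k_t,\;I_t-\Lambda(C_t)\},$$

with equality when the class is given priority. The right side is nondecreasing in $C_t$, so giving priority maximizes every $C_t$. The discounted reward is $(1-\delta)\sum_t\delta^tC_{t+1}$, so any other first action loses at least $1-\delta$. $\square$

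The retained actions at $s_m$ are to play $F$ with $A$, and to play $F$ with $B$. These are the actions $A$ and $B$ of Theorem 3.2.

Call a play *free* if the classes above leave it unused. Let $\delta'=\delta(1-\rho)$. The next layer pays $1$ for playing a prize arm, and

$$p=\frac{1-\delta'}{1-\alpha\delta'}$$

for playing the unspent $P$.

We will twice argue first at $\rho=0$ and then pass to small $\rho$. This change alters the course of play with probability at most $\rho$ per period. Hence, provided that the same actions are available while $P$ is unspent, the losses at such positions converge uniformly as $\rho\to0$.

**Claim 5.2** *For all sufficiently small $\rho\ge0$, this layer is sharp. When $F$ is spent and some play is free, it retains exactly the following uses of the free plays in the situations listed.*

- *(a) One active arm, one prize arm, $P$ unspent: play the prize arm.*
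- *(b) No active arm, one prize arm, $P$ unspent: play both the prize arm and $P$ if there is no $a$-arm, and either of them if there is one $a$-arm.*
- *(c) No active arm, one prize arm, $P$ spent: play the prize arm. A further free play is unrestricted.*
- *(d) No prize arm: play $P$ if it is unspent. Other free plays are unrestricted.*

**Proof** If no play is free, all actions retained so far are equivalent for this layer. If a play is free, the priority classes contain at most one arm. Since the layer does not distinguish $b$-arms from spent arms, only finitely many different losses then occur. The layer is therefore sharp. Part (c) is immediate, as is (d) when $P$ is spent.

Let $\rho=0$, and put $\beta=1-p$. Then $0<\beta<1$ and

$$\beta=\delta(1-\alpha+\alpha\beta).\tag{5.1}$$

Playing $P$ does not affect the future, so it is strictly better than playing a $b$-arm or a spent arm. This gives (d).

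The number of free plays is exogenous, so we may measure rewards net of $p$ in every period with a free play. A prize arm then earns $1$ if it is played alongside $P$, and $\beta$ if it displaces $P$. Two prize arms played together earn $1+\beta$. In (b), with no $a$-arm, the maximum of $1$ is earned only by playing at once. With one $a$-arm, playing and waiting are tied by (5.1).

In (a) there is no $a$-arm, and there will never again be more than one. Let $J$ be the most that the future prize of the active arm could earn if it were alone. Playing the present prize now gives $\beta+J$. Suppose instead that the first prize is played at a time $t\ge1$. The first prize played after the active arm leaves earns at most $J$ in expectation. The other prize either displaces $P$ at time $t$, or is played later as a lone prize. By (5.1) it is worth at most $\beta$ as of time $t$. The total is at most $J+\delta\beta$, which proves (a).

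These finitely many strict comparisons persist for small $\rho>0$. It remains to check the tie in (b). Playing $P$ until it is spent is worth $\Pi=p/(1-\delta')=1/(1-\alpha\delta')$. Playing the prize at once is worth $1+\Pi$ with no $a$-arm, $1+\delta\Pi$ with one $a$-arm, and $1$ if $P$ is spent. With one $a$-arm, waiting for one period is worth

$$p+\delta\rho+\delta'\big[(1-\alpha)(1+\Pi)+\alpha(1+\delta\Pi)\big]=\delta+\Pi-\alpha\delta'(1-\delta)\Pi=1+\delta\Pi.$$

So these values solve the Bellman equation, and both actions are optimal. $\square$

From now on we consider only retained actions, and all values refer to the last layer $v$.

### 5.2 The Timing of the Last Prize

The tie in Claim 5.2(b) is broken by the stock. A postponed prize may later take up a play that would have gone to a $b$-arm.

**Claim 5.3** *There are weights, a ranking, nondegenerate compact intervals $I_\zeta$ for $\zeta\in Z$, and a rational $\rho>0$ such that Claim 5.2 holds and, in its situation (b) with one $a$-arm and prize $[u]$:*

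- *(i) playing the prize is uniquely optimal if $u\in[1,2]$, or if $u\in I_\zeta$ and the stock lies above $\zeta$;*
- *(ii) waiting is uniquely optimal if $u\in I_\zeta$, the stock is $\zeta$, and the $a$-arm is in state $a_d$.*

**Proof** Let $\rho=0$. Without the prize arm we have a residual problem, whose open periods are those with no $a$-arm. Let $W$ be as in Lemma 4.3(a). The prize adds $u-W(z)$ to the value if it is played in an open period, and adds $u$ if it is played in place of $P$.

Put $W^i(z)=\frac12[W(z)+W(z+e_i)]$, where $e_i$ is the $i$-th unit vector. If the $a$-arm is in state $a_i$, the advantage of playing the prize now over playing it next period is

$$u-\delta\big[u-(1-\alpha)W^i(z)\big]=\delta(1-\alpha)\big[W^i(z)-\theta(u)\big],\qquad\theta(u)=-\frac{(1-\delta)u}{\delta(1-\alpha)}.\tag{5.2}$$

By (4.3), $W^i\ge W^d\geq 0$ for every $i$. Also $W^d$ has the form (4.3), with $W_d(j)$ replaced by $\frac12[W_d(j)+W_d(j+1)]$. Use Lemma 4.3(b) to make $W^d$ a ranking, and choose $I_\zeta$ so that $\theta(I_\zeta)$ lies in the gap of $\zeta$.

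In the cases listed in (i), the expression (5.2) is positive and bounded away from zero. It remains so at every position reached by waiting. Immediate play therefore solves the Bellman equation there, and (5.2) is the loss from waiting. In case (ii), (5.2) is negative and bounded away from zero. Since all the margins are uniform, both conclusions persist for small $\rho>0$. $\square$

A *handover* is a position in which $F$ is spent, $P$ is unspent, there is no $a$-arm, one of $A$ and $B$ is in a prize state, and the other is active.

**Claim 5.4** *There is a function $Y$, not depending on the lotteries, with the following properties. A handover with stock $z$, prize $[u']$, and lottery $\pi$ on the active arm has value $u'+\sum_u\pi(u)Y(u,z)$. The function $\Phi(u,z)=u-Y(u,z)$ is triangular.*

**Proof** By Claim 5.2(a), $[u']$ is played at once. The active arm leaves after $N$ plays, where $\Pr(N=j)=2^{-j}$. Let $Y(u,z)$ be the value, excluding $u'$, when its prize is known to be $u$.

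Knowing $u$ in advance is of no use. Until the arm leaves, there are no choices while $P$ is unspent. Once $P$ is spent, the prize will be played in period $N$ whatever else is done. This proves the formula for the value.

Let the last prize be played in period $N+D$, and put $\phi=E\delta^N$. The delay $D$ can be positive only if $P$ is unspent in period $N$. In that case no $b$-arm is played before the prize, so the stock can only grow. By Claim 5.3(i), $Y(\cdot,z)$ is therefore affine with slope $\phi$ on $[1,2]$. The same is true on $I_\zeta$ if $z$ lies above $\zeta$.

Only finitely many stocks do not lie above $\zeta$. For $u\in I_\zeta$ we may thus restrict attention to finitely many stationary waiting rules, all obeying Claim 5.3. Each rule, combined with optimal use of the $b$-arms, gives a payoff affine in $u$, with slope

$$\phi-E\big[\delta^N(1-\delta^D)\big].$$

The expectation is rational, because it solves a finite discounted linear system with rational coefficients. It is positive at $z=\zeta$, because with positive probability $N=1$ and an arm in state $a_d$ arrives at once.

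Now $Y(\cdot,z)$ is the maximum of these affine functions. Choose rationals $u_1<u_2$ in $I_\zeta$ between which $Y(\cdot,z)$ is affine for every $z$. Then

$$\frac{\Phi(u_2,z)-\Phi(u_1,z)}{u_2-u_1}-\big[\Phi(2,z)-\Phi(1,z)\big]$$

is rational, is positive at $\zeta$, and vanishes above $\zeta$. $\square$

### 5.3 The Choice Between A and B

A *choice position* is one in which $F$ is unspent and both $A$ and $B$ are active. The stock is then zero. We may think of the signs as drawn at the outset and disclosed at the first play of each arm. Consider an *informed* decision-maker, who knows both from the start.

**Claim 5.5** *The lotteries can be chosen so that, for the informed decision-maker at a choice position with $a$-arms $n$, the advantage of playing $A$ over playing $B$ is $\varepsilon\lambda^{|n|}f(n,\xi,\eta)$, with $\varepsilon,\lambda>0$.*

**Proof** If the played arm stays active, the two actions lead to the same position. Suppose it leaves. The other arm is then played together with $F$ until $F$ is spent, and afterwards together with the $a$-arms. This continues until it leaves or a handover is reached. In the meantime there are no choices and no $v$-rewards.

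If the other arm leaves first, both arms are in prize states, drawn independently from their own lotteries. The joint law of the time and the position is then the same under both actions. So only handovers contribute to the advantage. By Claim 5.4, a handover with stock $z$ contributes

$$\sum_u\big(\pi_A^\xi(u)-\pi_B^\eta(u)\big)\Phi(u,z).$$

Let $\omega_n(z)$ be the discounted probability that the played arm leaves at once and a handover with stock $z$ follows. Every period before the handover requires an event of probability $1/2$: first the departure of one arm, and then the survival of the other. We therefore take $\gamma=\delta/2$ in Lemma 4.2.

By (4.2), each period in which $F$ is played contributes a factor $2H$ to the generating function of $\omega_n$. This factor includes the later clearing of any arm that arrives in that period. The generating function is thus

$$\sum_{j\ge1}2^{-j}(2H)^j\prod_iG_i^{n_i}=\frac{H}{1-H}\prod_iG_i^{n_i}.$$

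Apply Lemma 4.4 with $\Psi=H/(1-H)$. $\square$

**Proof of Theorem 3.2 for $(k,c)=(2,0)$** The informed value at $s_m$, averaged over the signs, is an upper bound on the true value. A strategy attains it exactly when its actions are almost surely optimal for the informed decision-maker.

Suppose $m\notin E_B$. Since $f=0$ at $s_m$, beginning with $A$ is optimal for her, and doing so reveals $\xi$. No $B$-witness can be reached, so by (4.1) the sign of $f$ at each later choice position is determined by $n$ and $\xi$. When the choice positions end, either $\eta$ is known or the next action is forced and reveals it. The upper bound can therefore be attained, and $A$ is optimal. In the same way, $B$ is optimal if $m\notin E_A$.

Now let $m\in E_A$, so that the upper bound is the true value. Choose an $A$-witness $n^*$ with $n_0^*=m$ and $|n^*|$ as small as possible. Consider the following event: an arm in state $a_2$ arrives in the first period, the other arms of $n^*$ arrive in a fixed order in the following periods, and throughout this time $F$ stays unspent and the played arms stay active. This event has positive probability and is independent of $\xi$.

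At each position strictly between $s_m$ and the witness, we have $f<0$. A strategy that begins with $B$ and attains the bound must keep playing $B$ there. It then reaches $n^*$ without knowing $\xi$. Since $f=\xi$ at $n^*$, it incurs a positive loss with conditional probability $1/2$. Hence $B$ is not optimal at $s_m$.

The case $m\in E_B$ is symmetric. Lemma 4.1 transfers these conclusions to a problem with a single rational reward function. $\square$

### 5.4 The Two-Server Queue

**Proof of Theorem 3.4** We use the correspondence between rewards and holding costs of Varaiya, Walrand and Buyukkoc (1985). Take the problem just constructed, with $E_A$ and $E_B$ as in Corollary 3.3. Every arm is spent after finitely many plays in expectation. If the multipliers in Lemma 4.1 are large, every unspent state has a positive reward, while the spent state has reward zero.

Regard unspent arms as jobs, and a play of a spent arm as an idle server. Let $h(x)$ be $(1-\delta)/\delta$ times the expected undiscounted reward from playing an arm in state $x$ until it is spent. This is a positive rational holding cost.

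Serving a job of class $x$ in period $t$ moves it to a random class $x'$. The expected discounted saving in holding costs is

$$\frac{\delta^{t+1}}{1-\delta}\big[h(x)-Eh(x')\big]=\delta^tr(x).$$

Total expected cost is therefore the finite cost of never serving anyone, minus the total reward in the bandit problem. The two problems have the same optimal strategies. $\square$

## 6 Switching Costs

In this section $k=1$, and every switch costs the same amount.

### 6.1 The Arms and the Upper Layers

The position $s_m$ consists of $m$ arms in state $a_0$, a spent incumbent, and the arms $A$ and $B$. Each of these two passes through four *stages*, beginning at stage 1. A play at stage 1 advances the arm with probability $1/2$. A play at stage 2 or 3 advances it for sure. A play at stage 4 sends it to its prize state. The actions $A$ and $B$ of Theorem 3.2 are to play the corresponding arms.

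Let $U_1$ consist of stages 1 and 2. Let $U_2$ consist of $U_1$, stage 3 and the states $a_i$. Let $U_3$ consist of $U_2$ and stage 4. The first layer pays the number of these three sets that contain the played arm.

**Claim 6.1** *The first layer is sharp. It retains exactly the actions that, for each $j$, play an arm in $U_j$ whenever there is one.*

**Proof** Fix the arrivals and the path of every arm. No transition enters $U_j$ from outside, so each arm brings a fixed number of plays in $U_j$. A strategy that never passes over $U_j$ therefore maximizes the cumulative number of such plays at every date. Since the sets are nested, this can be done for all three at once. Passing over one of them in the first period loses at least $1-\delta$. $\square$

As before, let $\phi=E\delta^N=\delta/(2-\delta)$, where $\Pr(N=j)=2^{-j}$. Put

$$\kappa=\frac{1-\delta+\phi\delta}{1-\phi}.$$

The second layer charges $1$ for every switch. In addition it pays $1$ for playing an $a$-arm or a $b$-arm, pays $-\kappa$ at stage 2, and pays $1/2$ at stage 3.

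**Claim 6.2** *The second layer is sharp, and the retained strategies are exactly those that proceed as follows.*

- *(a) One of $A$ and $B$ is played until it reaches stage 2. There is then a choice, which we call the* fork. *Either this arm is played once more and the other is then taken to stage 3, or the other is taken to stage 3 first and this arm is then played once more. Let $L$ be the arm that reaches stage 3 last, and $S$ the other.*
- *(b) Arm $L$ is played once more. The $a$-arms are then cleared in any order, and $S$ is played once.*
- *(c) From here on, each $a$-arm is played as soon as it appears. The first two periods without an $a$-arm go to the two arms at stage 4. An incumbent at stage 4 goes first, and otherwise their order is unrestricted.*
- *(d) In later periods without an $a$-arm, an incumbent $b$-arm is played if there is one. Otherwise the period is* open*, and one may either play the incumbent or switch to a $b$-arm.*

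**Proof** We work backwards through the positions retained by the first layer.

Suppose both special arms are past stage 4. An $a$-arm is never an incumbent, so playing it nets $0$. When there is no $a$-arm, an incumbent $b$-arm nets $1$. Any other incumbent nets $0$, as does a switch to a $b$-arm, and all other switches net $-1$. None of these choices affects the future value of the layer. This gives (d), with losses of at least $1$. In (c), staying with an incumbent at stage 4 saves exactly $1$.

Next suppose that $U_1$ is empty and some arm is at stage 3. Each play removes one arm from $U_2$, so the number of arms in $U_2$ evolves independently of the strategy. Let $\tau$ be the first period that begins with exactly one such arm. Both special arms are at stage 4 after period $\tau$. Up to a constant, the value of the layer is the sum of the discounted net payoffs at stage 3, plus $\delta^{\tau+1}(1-\alpha)$ if the arm played at $\tau$ is special.

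A play at stage 3 nets $1/2$ for an incumbent and $-1/2$ otherwise. All these terms are maximized at once by playing an incumbent at stage 3 immediately, and postponing any other play at stage 3 for as long as possible. Passing over such an incumbent loses at least $1/2$. Switching to an arm at stage 3 while an $a$-arm is waiting loses at least $(1-\delta)/2$. The order of the $a$-arms is immaterial. This gives (b).

Finally, suppose that $U_1$ is not empty. The joint law of the time at which it empties and the $a$-arms then present does not depend on the strategy, and the incumbent at that time is always at stage 3. So we need only minimize the cost incurred until then. This is a finite problem, which completes the proof of sharpness.

Let $C(i,j)$ be the minimal cost when the incumbent is at stage $i$ and the other special arm is at stage $j$. Then

$$C(2,3)=\kappa,\qquad C(1,3)=\phi\kappa,\qquad C(3,j)=1+C(j,3)\quad(j=1,2).$$

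If the two stages are equal, switching costs exactly $1$ more than staying. Hence $C(2,2)=\kappa+\delta+\delta\kappa$. At $(1,2)$, staying until stage 2 costs $\phi C(2,2)$, which is strictly less than the cost $1+\kappa+\delta+\delta\phi\kappa$ of switching. At $(2,1)$, staying and switching cost

$$\kappa+\delta+\delta\phi\kappa\qquad\text{and}\qquad1+\phi(\kappa+\delta+\delta\kappa),$$

respectively. These are equal by the definition of $\kappa$. At $s_m$ the two arms are tied by symmetry. This gives (a). $\square$

From now on we consider only retained actions, and all values refer to the last layer $v$.

### 6.2 The Choice Between A and B

In phase (d), the stock of non-incumbent $b$-arms forms a residual problem. The open periods, the additions to the stock, and the forced plays of incumbent $b$-arms are all exogenous. Use Lemma 4.3 to make its function $W$ a ranking.

A prize can be played only if it is the incumbent in an open period. A prize $u>0$ then adds

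$$\Phi(u,z)=\max\{u-W(z),0\}$$

to the value. This includes the case $z=0$, where the prize must be played and $W(0)=0$.

The function $\Phi$ is triangular. Indeed, take rationals $u_1<u_2$ in the gap of $\zeta$; they are positive. Then $\Phi(u_2,z)-\Phi(u_1,z)$ equals $0$ above $\zeta$ and equals $u_2-u_1$ elsewhere.

**Claim 6.3** *The lotteries can be chosen so that the following holds at the fork, with $a$-arms $n$ and conditional on the signs. The values of making $L=A$ and of making $L=B$ are, respectively,*

$$V_0(n,\xi,\eta)+\tfrac12\varepsilon\lambda^{|n|}f(n,\xi,\eta)\qquad\text{and}\qquad V_0(n,\xi,\eta)-\tfrac12\varepsilon\lambda^{|n|}f(n,\xi,\eta).$$

*Here $\varepsilon,\lambda>0$, and $V_0$ does not depend on which arm was played first.*

**Proof** The joint law of the time and the ordinary arms at the end of phase (b) does not depend on which arm was played first, on the choice at the fork, or on the order of clearing. No $v$-reward is earned before phase (d).

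Suppose an arm arrives just after $S$ is played at stage 3. It must be played next. Both special arms are then non-incumbents at stage 4, and the position no longer depends on which of them was $L$.

If no arm arrives, $S$ is played at stage 4 and is then abandoned for good. After any arrivals have been cleared, $L$ is played at stage 4. Its prize is available exactly when no arm arrives after that play.

Let $\omega_n(z)$ be the discounted probability that the prize of $L$ becomes available in this way with stock $z$. The advantage of $L=A$ over $L=B$ is then the left side of (4.4).

To find $\omega_n$, take $\gamma=\delta$ in Lemma 4.2. By (4.2), a factor $2H$ is contributed by each of the $N$ remaining plays at stage 1, the two plays at stage 2, the play of $L$ at stage 3, and the play of $S$ at stage 4. The two other special plays must be followed by no arrival, and each contributes $\delta(1-\alpha)$. The generating function of $\omega_n$ is thus $\Psi\prod_iG_i^{n_i}$, where

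$$\Psi=\delta^2(1-\alpha)^2\,(2H)^4\,\frac{H}{1-H}.$$

Apply Lemma 4.4, and let $V_0$ be the average of the two values. $\square$

**Proof of Theorem 3.2 for $k=1$, $c>0$** Let $\mu_m(n)$ be the discounted probability of reaching the fork from $s_m$ with $a$-arms $n$. It is the same for both first actions, and is positive exactly when $n_0=m$.

If $A$ is played first, only $\xi$ is known at the fork. If $B$ is played first, only $\eta$ is known. By Claim 6.3, the advantage of $A$ over $B$ at $s_m$ is

$$\frac\varepsilon2\sum_n\mu_m(n)\lambda^{|n|}\Big(E_\xi\big|E_\eta f\big|-E_\eta\big|E_\xi f\big|\Big).$$

By (4.1), the expression in parentheses equals $1$ at an $A$-witness, $-1$ at a $B$-witness, and $0$ elsewhere. The advantage is therefore positive if $m\in E_A$, negative if $m\in E_B$, and zero otherwise.

Lemma 4.1 now gives a problem with rational state rewards, a switching cost $M_2$, and the required optimal actions. Multiplying all payoffs by $c/M_2$ makes the switching cost equal to $c$. $\square$

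Together with Section 5 and the reduction in subsection 4.1, this proves Theorem 3.2 in every case.

## A Proofs of the Lemmata

**Proof of Lemma 4.1** First let $J=1$, and put $b=\sup|v|/(1-\delta)$. The value of any position or action under $M_1g_1+v$ differs by at most $b$ from $M_1$ times its value under $g_1$. If the positive $g_1$-losses are at least $\ell>0$, every discarded action has loss at least $M_1\ell-2b$. This is positive for large $M_1$, so optimal strategies use only retained actions. All strategies that do so earn the same amount from $g_1$, and are therefore ranked by $v$.

For $J>1$, apply the induction hypothesis to $D_1$. Then apply the case $J=1$, with $\sum_{j\ge2}M_jg_j+v$ in place of $v$. $\square$

**Proof of Lemma 4.2** On $[0,1]^{d+1}$ we have $0<G_i<1$. Let $n(t)$ and $z(t)$ be the counts after $t$ periods. By (4.2),

$$G_i=\gamma\cdot\frac{1+y_i}{2}\cdot(1-\alpha+\alpha\bar G).$$

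Hence $\gamma^t\prod_iy_i^{z_i(t)}G_i^{n_i(t)}$, stopped at $T$, is a bounded martingale whichever $a$-arms are played. Since $\alpha<1$, the time $T$ is almost surely finite. Optional stopping gives the result. $\square$

**Proof of Lemma 4.3** (a) The total reward is the sum over $\ell$ of $w_\ell$ times the discounted number of plays in the states $b_0,\dots,b_\ell$. Playing an available arm with the smallest subscript in every open period maximizes all these numbers at once, along every path.

Fix $\ell$, and suppose that $j$ arms are initially in these states. Let $\tau(j)$ be the first open period in which none is left, so that $\tau(0)=0$. Forgoing period $0$ replaces a play at time $0$ by one at time $\tau(j)$. Thus (4.3) holds with

$$W_\ell(j)=1-E\delta^{\tau(j)},$$

where $\delta^\infty=0$. The time $\tau(j)$ is nondecreasing in $j$ along every path. With positive probability, $\tau(j)=j$ and $\tau(j+1)=j+1$. So $W_\ell$ is strictly increasing.

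(b) The maximum on $Z$ is less than the infimum off $Z$ whenever

$$w_0+\dots+w_{d-1}<w_d\,\big[W_d(K+1)-W_d(K)\big].$$

This defines a nonempty open set of positive weights. Distinct stocks give distinct vectors $(W_\ell(z_0+\dots+z_\ell))_\ell$, so (4.3) fails to be one-to-one on $Z$ only on finitely many hyperplanes. Choose a rational point of the open set outside them. $\square$

**Proof of Lemma 4.4** Put $\Gamma_i=G_i/\lambda-1$. This series has no constant term, and its linear part is $y_i+\nu\bar y$, where $\nu=\gamma\alpha/(2-\gamma\alpha)>0$. These $d+1$ linear forms are independent: if they all vanish, averaging over $i\geq1$ gives $\bar y=0$, and then $y=0$.

Work modulo the terms of degree greater than $K$. The products $\prod_i\Gamma_i^{j_i}$, for $j\in Z$, form a basis of the resulting rational vector space, because their lowest-degree parts do. Since $\Psi(0)\ne0$, the products $\Psi\prod_i\Gamma_i^{j_i}$ also form a basis. By the binomial theorem,

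$$\Psi\prod_iG_i^{n_i}\equiv\lambda^{|n|}\sum_{j\in Z}\ \prod_i\binom{n_i}{j_i}\ \Psi\prod_i\Gamma_i^{j_i}.$$

Any rational polynomial $q(n)$ of degree at most $K$ can be written as $\sum_{j\in Z}q_j\prod_i\binom{n_i}{j_i}$, with rational $q_j$. Take the linear functional that sends the $j$-th basis element to $q_j$, and let $\Delta(z)$ be its value on the monomial $\prod_iy_i^{z_i}$. Then $\Delta$ is rational, vanishes off $Z$, and satisfies

$$\sum_z\omega_n(z)\Delta(z)=\lambda^{|n|}q(n)\qquad\text{for all }n.$$

The functions $\sum_u\sigma_\zeta(u)\Phi(u,\cdot)$, for $\zeta\in Z$, vanish off $Z$. On $Z$ they form a rational triangular matrix with nonzero diagonal. Hence $\Delta=\sum_u\sigma(u)\Phi(u,\cdot)$ for some rational combination $\sigma$ of the $\sigma_\zeta$, and $\sigma$ has sum zero.

Write $f=q_0+\xi q_A+\eta q_B$, and let $\sigma_0,\sigma_A,\sigma_B$ correspond in this way to the three polynomials. Let $\pi$ be uniform on the union of the supports of the $\sigma_\zeta$. For small rational $\varepsilon>0$,

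$$\pi_A^\xi=\pi+\varepsilon(\sigma_0+\xi\sigma_A),\qquad\pi_B^\eta=\pi-\varepsilon\eta\,\sigma_B$$

are probability distributions, and they satisfy (4.4). $\square$
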